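# The Asymptotic Error of Maximum Likelihood Mutual Information: A Volume Term and a Boundary Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum Likelihood Mutual Information (MLMI) fits a density ratio by a non-negative combination of Gaussian kernels centered at the samples, and selects the kernel width by cross-validation. We ask what it costs to place the centers at the samples. For densities that are positive on a box in $\mathbb R^d$, we show that the systematic error of MLMI is the difference of a volume term and a boundary term, and we identify both with their constants. It follows that, for dependent variables, cross-validated MLMI underestimates mutual information by a constant times $n^{-1/(d+1)}(\log n)^{d/(2d+2)}$, however smooth the densities are. The constant depends on the distribution only through its marginals. Allowing centers slightly outside the support removes the boundary term, and gives an efficient estimator when the ratio has smoothness above $d/2$.

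## 1. Introduction

The mutual information (MI) of a pair $(X,Y)$ with density $p$ is the mean logarithm of a *density ratio*:

$$I:=\iint p(x,y)\log w(x,y)\,dx\,dy,\qquad w(x,y):=\frac{p(x,y)}{p_{\rm x}(x)p_{\rm y}(y)}.$$

Suzuki et al. (2008) proposed estimating $w$ directly by maximum likelihood. Their method, MLMI, uses Gaussian kernels with non-negative weights and centers taken from the data. The fit is normalized over all mismatched pairs $(x_i,y_j)$, and the kernel width is chosen by cross-validation (CV).

Their convergence theorem bounds the Hellinger error of the fitted ratio by an entropy term plus an approximation error, which is left unevaluated. For the Gaussian model this error never vanishes. A true ratio satisfies $\int w(x,y)p_{\rm y}(y)dy=1$ on the support of $X$. For a finite Gaussian mixture, the same integral is analytic in $x$ and tends to zero at infinity. The performance of MLMI therefore depends on what its particular kernels can approximate.

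This paper asks *what MLMI loses by centering its kernels at the samples*. In maximum likelihood estimation of a Gaussian mixture *density*, centers outside the convex hull of the data are never useful. We show that for a *ratio* their absence determines the rate of convergence.

Theorem 1 gives two-term expansions of the MI estimate and of the loss of the fitted ratio. Theorem 2 finds the width selected by CV and the resulting error, with its constant. Theorem 3 shows that a thin layer of exterior centers restores the usual non-parametric rate.

## 2. Expanding the Error of MLMI

This section defines the two terms and states the results. All proofs are in the Appendix.

### 2.1 Formulation

Let $z_i=(x_i,y_i)\in\mathbb R^d$, $i=1,\dots,n$, be i.i.d. with density $p$, where $d=d_{\rm x}+d_{\rm y}\ge2$. Write $P$ and $Q$ for integration against $p$ and $p_{\rm x}p_{\rm y}$, and put

$$P_nf:=\frac1n\sum_i f(x_i,y_i),\qquad Q_nf:=\frac1{n(n-1)}\sum_{i\ne j}f(x_i,y_j).$$

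Let $\varphi_c$ be the density of $\mathcal N(c,\sigma^2\mathrm{Id})$, and let $g_m:=\int\varphi_c\,m(dc)$. MLMI solves

$$\text{maximize }P_n\log g_m\quad\text{subject to }Q_ng_m=1,\quad m\ge0,\quad \operatorname{supp}m\subset\{z_1,\dots,z_n\}.\tag{1}$$

We denote the fitted ratio by $\widehat w$ and the MI estimate by $\widehat I:=P_n\log\widehat w$. The original implementation keeps at most 200 centers. Here that cap is lifted.

With $\psi(u):=u-1-\log u$, the Kullback–Leibler and Hellinger losses of a ratio $g$ are

$$R(g):=P\psi(g/w)=I-P\log g+Qg-1,\qquad h^2(g):=Q(\sqrt g-\sqrt w)^2.$$

**Assumption 1**

1. The support of $p$ is a compact axis-parallel box $S=S_{\rm x}\times S_{\rm y}$.
2. The marginal densities are continuous and positive on $S_{\rm x}$ and $S_{\rm y}$.
3. The ratio $w$ is Lipschitz and positive on $S$.

### 2.2 The Volume Term and the Boundary Term

Problem (1) has $n$ parameters and no penalty, but non-negativity limits what can be fitted. Heuristically, the sampling noise at scale $\sigma$ has relative size $(n\sigma^d)^{-1/2}$. To reproduce its component at frequency $\xi$, the weights must oscillate $e^{\sigma^2|\xi|^2/2}$ times as strongly. They stay non-negative only if $\sigma^2|\xi|^2$ is below about $\log(n\sigma^d)$. Counting these frequencies suggests that the effective number of parameters is

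$$D:=v_d\,|S|\,\sigma^{-d}\big(\log(n\sigma^d)\big)^{d/2},\qquad v_d:=\frac{\text{volume of the unit ball in }\mathbb R^d}{(2\pi)^d}.$$

Near a face of $S$ a different problem arises, because a constant must be matched by kernels whose centers all lie on one side. Let $\phi$ be the standard normal density on $\mathbb R$. For a measure $\mu\ge0$ on $[0,\infty)$ put $G_\mu(s):=\int\phi(s-c)\mu(dc)$, and define the universal constant

$$\kappa:=\inf_{\mu}\int_0^\infty\psi(G_\mu(s))\,ds.\tag{2}$$

We prove that the infimum is attained and that $0<\kappa<\infty$. The weight of the boundary is the surface integral

$$B:=\int_{\partial S}p=\int_{\partial S_{\rm x}}p_{\rm x}+\int_{\partial S_{\rm y}}p_{\rm y}.$$

For an interval, the boundary integral is the sum of the two endpoint values.

### 2.3 Convergence Analysis

Fix $\epsilon>0$ and consider widths with

$$n^{-1/d+\epsilon}\le\sigma\le n^{-\epsilon}.\tag{3}$$

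Put $\rho:=D/n+\sigma$. A random quantity is called $o_*(\rho)$ if, for some $\gamma>0$ and every $\eta>0$, its absolute value exceeds $\eta\rho$ with probability $O(n^{-\gamma})$, uniformly over (3).

**Theorem 1** *Under Assumption 1 and (3),*

$$\widehat I=P_n\log w+\frac D{2n}-\kappa B\sigma+o_*(\rho),\tag{4}$$

$$R(\widehat w)=\frac D{2n}+\kappa B\sigma+o_*(\rho),\tag{5}$$

*and $Q\widehat w=1+o_*(\rho)$. With probability $1-O(n^{-\gamma})$, the function $\widehat w$ lies between two positive constants on $S$, so that $h^2(\widehat w)\asymp R(\widehat w)$.*

The term $P_n\log w=I+O_p(n^{-1/2})$ is the estimate one would use if $w$ were known. The volume term is the overfitting correction of Akaike (1974) for a regular model with $D$ parameters. The boundary term does not improve with smoothness. Neither $D$ nor $B$ involves the dependence between $X$ and $Y$.

### 2.4 The Width Selected by Likelihood Cross Validation

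Fix $K\ge2$ and split the sample into $K$ folds of size $n/K+O(1)$. For each candidate width, fit (1) without one fold and average the logarithm of the fit over that fold. Let $\widehat\sigma$ maximize the mean of these $K$ scores. Let $\widehat w_{\rm CV}$ and $\widehat I_{\rm CV}$ be computed from the whole sample at width $\widehat\sigma$. Define

$$\sigma_*:=\left[\frac{K}{K-1}\cdot\frac{d\,v_d|S|}{2\kappa B\,n}\left(\frac{\log n}{d+1}\right)^{d/2}\right]^{1/(d+1)}.$$

**Theorem 2** *Suppose that Assumption 1 holds and that $X$ and $Y$ are not independent. Let the candidates be $n^{o(1)}$ deterministic widths in $[n^{-1/d+\epsilon},\infty)$, one of which is $(1+o(1))\sigma_*$. Then, in probability,*

$$\frac{\widehat\sigma}{\sigma_*}\to1,\qquad \frac{\widehat I_{\rm CV}-I}{\kappa B\sigma_*}\to-\Big(1-\frac{K-1}{Kd}\Big),\qquad \frac{R(\widehat w_{\rm CV})}{\kappa B\sigma_*}\to1+\frac{K-1}{Kd}.$$

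For small $\epsilon$, the geometric grid from $n^{-1/d+\epsilon}$ to $n$ with ratio $1+1/\log n$ qualifies. Thus cross-validated MLMI fails to be $\sqrt n$-consistent at *every* dependent distribution satisfying Assumption 1.

### 2.5 Centers outside the Support

Let $S^+$ be the box obtained by moving each face of $S$ outward by $2\sigma\sqrt{\log n}$. Let $\widetilde w$ solve (1) with the support constraint replaced by $\operatorname{supp}m\subset S^+$, and put $\widetilde I:=P_n\log\widetilde w$. This problem is still convex and unpenalized.

**Theorem 3** *In addition to Assumption 1 and (3), suppose that $w$ extends to a function on $\mathbb R^d$ that is bounded away from zero and has finite Hölder norm of order $\beta\ge1$. Then*

$$|\widetilde I-P_n\log w|+h^2(\widetilde w)=O_p\big(D/n+D^{-2\beta/d}\big).$$

*For $\sigma=n^{-1/(2\beta+d)}\sqrt{\log n}$ the right side is $O_p(n^{-2\beta/(2\beta+d)})$. If also $\beta>d/2$, then $\sqrt n(\widetilde I-I)$ converges in law to $\mathcal N(0,\operatorname{Var}_P\log w)$.*

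The rate has no logarithmic factor, and the limiting variance is the efficient one. The marginals need no smoothness beyond continuity.

## 3. Relation to Existing Results

### 3.1 Kernel Density Estimator (KDE)

Boundary effects are classical in smoothing. Rice and Rosenblatt (1983) showed that they can dominate the integrated error of a smoothing spline. For MI, bias expansions are available for KDE plug-in estimators (Moon et al., 2017) and for nearest-neighbor estimators (Gorle and Weissman, 2026). Those estimators have explicit formulas, whereas MLMI is the solution of a constrained program.

MLMI was designed to avoid dividing by estimated densities. At the boundary, that division helps. With a common width, the mean of the joint KDE at $z$, divided by the means of the marginal KDEs, is

$$Q(w\varphi_z)/Q\varphi_z=w(z)+O(\sigma)$$

uniformly on $S$. This function has loss $O(\sigma^2)$. By (8) below, every function in the MLMI model has loss at least $(\kappa B-o(1))\sigma$.

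### 3.2 Density Ratio Estimation

The closest results are the Hellinger bounds of Sugiyama et al. (2008) and Suzuki et al. (2008). The latter assumes that $Q\varphi/\|\varphi\|_\infty$ is bounded below over the basis functions, which excludes $\sigma\to0$. It treats neither $\widehat I$ nor the selected width.

Nguyen et al. (2010) proved rates for ratios and divergences over norm-constrained or penalized classes. Kandasamy et al. (2015) obtained $\sqrt n$-consistent MI estimators for densities of smoothness above $d/2$. Thus the threshold in Theorem 3 is familiar. The role of that theorem is to show that the slow rate in Theorem 2 comes from the placement of the centers.

### 3.3 Non-parametric Maximum Likelihood for Mixtures

For Gaussian mixture densities, the optimality conditions go back to Lindsay (1983). Entropy bounds were developed by Ghosal and van der Vaart (2001) and Saha and Guntuboyina (2020). Polyanskiy and Wu (2020) showed that the estimator regularizes itself. Recent multivariate results include Han et al. (2026) and Wang and Li (2026). Zhang and Volgushev (2025) proved that the likelihood ratio diverges when the true mixing measure is not finitely supported. They perturb that measure in many directions, and Step 6 below is a quantitative use of the same idea.

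These works concern densities and a fixed kernel. There the normalization of a kernel does not depend on its center, so projecting the centers onto the convex hull of the data cannot lower the likelihood. In (1) the normalizer $Q_n\varphi_c$ decreases as $c$ leaves the support, and the projection argument fails.

### 3.4 Discussions

To our knowledge, the boundary constant (2), the expansions (4) and (5), and Theorem 2 are new. Table 1 compares the two placements of centers.

Table 1: Orders of error for dependent variables and a ratio of smoothness $\beta>d/2$.

| Centers and width | Squared Hellinger loss | Error in MI |
|---|---|---|
| Samples, CV | $n^{-1/(d+1)}(\log n)^{d/(2d+2)}$ (exact order) | Same order, negative |
| $S^+$, width of Theorem 3 | $O_p(n^{-2\beta/(2\beta+d)})$ | $O_p(n^{-1/2})$, efficient |

Several tools in the proofs are borrowed. The count of frequencies is of Weyl–Landau type (Landau, 1967). Positive quadrature is derived from a norm equivalence, as in Mhaskar et al. (2001). Steps 1 and 2 follow the usual scheme of $\Gamma$-convergence (Braides, 2002). High-order approximation by positive mixtures appears in Kruijer et al. (2010).

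## 4. An Example

Let $X$ and $Y$ each be uniform on $[0,1]$, with any positive Lipschitz joint density. Then $v_2=1/(4\pi)$ and $B=4$, so

$$\widehat I-P_n\log w=\frac{\log(n\sigma^2)}{8\pi n\sigma^2}-4\kappa\sigma+o_*(\rho).$$

If the variables are dependent and $K=5$, Theorem 2 gives

$$\widehat I_{\rm CV}-I=-(1+o_p(1))\,\frac{12\kappa}5\left(\frac{5\log n}{192\pi\kappa\,n}\right)^{1/3}.$$

This holds, for instance, for the polynomial density $1+\frac12(1-2x)(1-2y)$. With exterior centers, the same density gives an error of order $n^{-1/2}$.

## 5. Conclusions

We determined the leading error of cross-validated MLMI. Non-negative weights act as a sharp frequency cutoff, centers at the samples create a boundary layer, and CV balances the two. The resulting rate does not improve with smoothness unless exterior centers are allowed.

The analysis covers boxes, densities bounded away from zero, and widths above $n^{-1/d+\epsilon}$. We have no closed form for $\kappa$. It may be small, in which case the boundary term will dominate the sampling error only for large $n$.

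## Appendix: Proofs of Theorems 1, 2 and 3

Put $\ell:=\log n$, $N:=n\sigma^d$, $L:=\log N$ and $\theta:=e^{-\sqrt L}$. Under (3) we have $L\asymp\ell$ and $D/n\asymp L^{d/2}/N$. The symbol $\widetilde O$ hides a fixed power of $\ell$, so $\widetilde O(\theta)$, $\widetilde O(\sigma)$ and $\widetilde O(N^{-1/2})$ are all $o(1)$.

A quantity is *negligible* if it is smaller than every power of $1/n$. For functions this refers to the supremum on $S$. We write $\|\cdot\|_E$ for the supremum norm on $E$, and $\|\cdot\|_1,\|\cdot\|_2$ for Lebesgue norms on $S$. Statements about the sample hold outside an event of probability $O(n^{-\gamma})$, uniformly in $\sigma$.

Define

$$\Delta(g):=P_n(g/w)-Q_ng,\qquad J(g):=P_n\log(g/w)-Q_ng+1=\Delta(g)-P_n\psi(g/w).\tag{6}$$

Maximizing $J$ over positive multiples of $g$ enforces $Q_ng=1$. Hence $\widehat w$ maximizes $J$ over the cone generated by $\varphi_{z_1},\dots,\varphi_{z_n}$, and $J(\widehat w)=\widehat I-P_n\log w$.

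### Proof of Theorem 1

Fix $\eta\in(0,1)$.

**Step 1: The half-line problem.** Lebesgue measure on $[0,\infty)$ gives $G_\mu=\Phi$, the normal distribution function, so $\kappa<\infty$. Let $\kappa_A\le\kappa$ be the infimum in (2) with the integral restricted to $[0,A]$. Choose $G_j=G_{\mu_j}$ with $\int_0^j\psi(G_j)\le\kappa_j+1/j$. Since $u\lesssim1+\psi(u)$,

$$\mu_j([s,s+1])\lesssim\int_s^{s+1}G_j\lesssim1\qquad(0\le s\le j-1).$$

A subsequence therefore converges vaguely to a measure $\mu$ with uniformly bounded mass on unit intervals.

If $s'\in[s+1,s+2]$ and $c\ge r\ge s+1$, then $\phi(s-c)\le e^{-(r-s-1)}\phi(s'-c)$. So the centers beyond $r$ contribute $O(e^{s-r})$ to $G_j(s)$, and $G_j\to G:=G_\mu$ pointwise on $[0,\infty)$. By Fatou's lemma, $\mu$ attains (2) and $\kappa_A\uparrow\kappa$.

If $\kappa$ were zero, the analytic function $G$ would equal 1 on $\mathbb R$. But $G(s)\to0$ as $s\to-\infty$. Hence $\kappa>0$.

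We next regularize $\mu$. The function $G$ is positive, bounded and Lipschitz, and $\int_0^\infty\psi(G)<\infty$. Thus $G(s)\to1$ as $s\to\infty$, and $G-1\in L^2(0,\infty)$. For $0<\delta<1$ consider the bounded density

$$\mu_\delta(c):=1+(1-\delta)e^{-\delta c}\big(\delta^{-1}\mu([c-\delta,c])-1\big)\ge\delta\qquad(c\ge0).$$

Let $\bar G(s)$ be the mean of $G$ over $[s-\delta,s]$. Completing the square gives

$$G_{\mu_\delta}(s)=\Phi(s)+(1-\delta)e^{-\delta s+\delta^2/2}(\bar G-\Phi)(s-\delta).$$

As $\delta\to0$, the difference $G_{\mu_\delta}-G$ tends to zero uniformly on $[0,\infty)$ and in $L^2(0,\infty)$. Resetting $\mu_\delta$ to 1 beyond a distant point makes an arbitrarily small change in both norms. We obtain a density $\nu$ on $[0,\infty)$, bounded above and away from zero and equal to 1 outside a compact set, with

$$\int_0^\infty\psi(G_\nu)\le\kappa+\eta,\qquad|G_\nu(s)-1|\lesssim e^{-s}.\tag{7}$$

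**Step 2: The boundary layer.** Let $S_0$ be the set of points of $S$ within $\sigma\ell$ of $\partial S$. We claim that, uniformly over finite measures $m\ge0$ on $S$,

$$P[1_{S_0}\psi(g_m/w)]\ge(\kappa B-o(1))\sigma.\tag{8}$$

Fix $A$. Take a point $z$ on a face, farther than $A\sigma$ from the other faces, and let $e$ be the inner normal. The function $s\mapsto g_m(z+\sigma se)/w(z)$ has the form $G_\mu$. For $0\le s\le A$, the values of $w$ and $p$ change by factors $1+o(1)$. Also $|\psi(ab)-\psi(a)|\lesssim|b-1|(1+\psi(a))$ for $b$ near 1. So this segment contributes at least $\sigma p(z)(\kappa_A-o(1))$. The segments are disjoint. Integrating over $z$ and then letting $A\to\infty$ proves (8).

For the converse, let $\sigma s_k(z)$ be the distance from the $k$-th coordinate of $z$ to the nearer end of the $k$-th side of $S$. Define a density on $S$ by $m_0:=w\prod_k\nu(s_k)$, and put $g_0:=g_{m_0}$. Both lie between positive constants on $S$. Since $w$ is Lipschitz,

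$$g_0/w=\prod_kG_\nu(s_k)+O(\sigma).$$

By (7), $\psi(g_0/w)$ differs from $\sum_k\psi(G_\nu(s_k))$ by

$$O\Big(\sum_{j\ne k}e^{-s_j-s_k}+\sigma\sum_ke^{-s_k}+\sigma^2\Big),$$

whose integral is $O(\sigma^2)$. Therefore

$$R(g_0)\le(\kappa+\eta+o(1))B\sigma,\qquad\|g_0-w\|_1+\|g_0-w\|_2^2=O(\sigma).\tag{9}$$

**Step 3: Piecewise polynomials.** Cut $S$ into congruent boxes, called *cells*, with sides $\sigma T_k$, where $T_k\sim\ell^2$. Let $M:=\lceil\ell^5\rceil$. Let $\mathcal P$ consist of the functions that, on each cell, are polynomials of degree at most $M$ in each coordinate. Let $\Pi f\in\mathcal P$ be the Taylor polynomial of $f$ at the center of each cell.

The $j$-th derivative of $e^{-s^2/2}$ is bounded by $(2^jj!)^{1/2}$. The Taylor remainder in each coordinate is thus at most $(2e\ell^4/j)^{j/2}$ with $j=M+1$. So $\varphi_c-\Pi\varphi_c$ is negligible, uniformly in $c\in\mathbb R^d$. The same holds for $e^{i\xi\cdot z/\sigma}$ with $|\xi|\le\ell$.

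Expansion in Legendre polynomials gives, for $f\in\mathcal P$ and each cell $E$,

$$\|f\|_E^2\le(M+1)^{2d}|E|^{-1}\int_Ef^2.\tag{10}$$

Bernstein's inequality applies to $Q_n$ as well as $P_n$, because $Q_nf$ is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). For a fixed bounded function supported in one cell, both deviations are $\widetilde O(\sigma^dN^{-1/2})$, except with negligible probability. We apply this to the indicators of the sub-boxes used below, and to the Legendre polynomials multiplied by $v\in\{1,1/w,m_0/p\}$. For all $f\in\mathcal P$ and all cells, this yields

$$|(P_n-P)(vf1_E)|+|(Q_n-Q)(vf1_E)|+|\Delta(f1_E)|\le\widetilde O(\sigma^dN^{-1/2})\|f\|_E.\tag{11}$$

Fix $u_0\in(0,1)$. Let $H(u):=\psi(1+u)$ for $1+u\ge u_0$, continued to the left by its tangent line. Then $H(u)\asymp\min(u^2,|u|)$ and $|H'(u)|\lesssim\min(|u|,1)$. We claim that, for all $f\in\mathcal P$,

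$$P_nH(f/w)=(1+O(1/\ell))PH(f/w),\qquad P_nf^2\asymp Pf^2.\tag{12}$$

To see this, cut each side of a cell $E$ into $k=M^{2d+3}$ equal parts. On the resulting sub-boxes, $P_n$ and $P$ have masses in ratio $1+\widetilde O(N^{-1/2})$. Put $A:=\|f\|_E$. By Markov's inequality for derivatives of polynomials, $H(f/w)$ oscillates by $O(\min(A^2,A)M^2/k)$ on a sub-box. On the other hand, $H(f/w)\gtrsim\min(A^2,A)f^2/A^2$. By (10), its mean on $E$ is therefore at least of order $\min(A^2,A)M^{-2d}$. The relative error is $O(1/M)$. The same argument applies to $(f/w)^2$, which proves (12).

Now suppose that $g-w$ is within $a$ of $\mathcal P$ in supremum norm, and put $u=g/w-1$. Combine (12) with the inequality $|H(u+b)-H(u)|\le\tau H(u)+O(b^2/\tau)$ to get

$$|P_nH(u)-PH(u)|\lesssim\tau PH(u)+a^2/\tau\qquad(1/\ell\le\tau\le1).\tag{13}$$

The Lipschitz function $w$ is within $\widetilde O(\sigma)$ of $\mathcal P$. So, for mixtures $g$ of bounded total mass that are bounded away from zero on $S$,

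$$P_n\psi(g/w)=(1+o(1))R(g)+o(\sigma).\tag{14}$$

**Step 4: The size of the noise.** Let $f_{\rm x}$ and $f_{\rm y}$ be the centered conditional means of $f$ under $Q$, given $x$ and $y$ respectively. Hoeffding's decomposition gives

$$\operatorname{Var}(Q_nf)\lesssim(Qf_{\rm x}^2+Qf_{\rm y}^2)/n+Qf^2/n^2.$$

For $f=w$, both $f_{\rm x}$ and $f_{\rm y}$ vanish. Hence, for deterministic $g$,

$$\mathbb E[(Q_n-Q)g]^2+\mathbb E\Delta(g)^2\lesssim n^{-2}+\|g-w\|_2^2/n.\tag{15}$$

By (9) and Chebyshev's inequality, $(Q_n-Q)g_0$ and $\Delta(g_0)$ are $o(\sigma)$.

If $f$ is supported in one cell, the Cauchy–Schwarz inequality gives $Qf_{\rm x}^2+Qf_{\rm y}^2\le\widetilde O(\sigma)Qf^2$. Sum the variances over a cellwise orthonormal basis of $\mathcal P$, whose dimension is $\widetilde O(D)$. Markov's inequality then gives

$$|(Q_n-Q)f|\le o\big(\sqrt{D/n}\big)\|f\|_2\qquad\text{for all }f\in\mathcal P.\tag{16}$$

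Let $V\subset\mathcal P$ be a deterministic direct sum of spaces supported on single cells, with $\dim V\sim D$. Define $t_V\in\{v/w:v\in V\}$ by

$$Q(t_Vv)=\Delta(v)\qquad\text{for all }v\in V.$$

We claim that

$$\|t_V\|_S=\widetilde O(N^{-1/2}),\qquad Pt_V^2=(1+o(1))D/n.\tag{17}$$

The first bound follows from $P(t_V^21_E)=\Delta(wt_V1_E)$, together with (10) and (11).

For the second, take an $L^2(P)$-orthonormal basis $(f_k)$ of $\{v/w:v\in V\}$. The coefficients of $t_V$ are $(P_n-P)f_k-(Q_n-Q)(wf_k)$. By (16), the second parts form a vector of length $o(\sqrt{D/n})$. The vector $(f_k(z_1))_k$ has squared length $\widetilde O(\sigma^{-d})$ by (10). Its covariance matrix is $\mathrm{Id}-bb^\top$ with $|b|\le1$. Thus $n\sum_k[(P_n-P)f_k]^2$ has mean $\dim V+O(1)$ and variance at most $2\dim V+\widetilde O(\sigma^{-2d}/n)$. Chebyshev's inequality proves (17).

**Step 5: Frequencies above the cutoff cannot be fitted.** We construct a space $V^+$. On a cell touching $\partial S$, take all polynomials in $\mathcal P$. On any other cell, take the image under $\Pi$ of the real trigonometric polynomials with periods $\sigma(T_k+3\ell)$ and frequencies $\xi/\sigma$ satisfying $|\xi|^2\le L+2\sqrt L$.

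There are $(1+o(1))v_dL^{d/2}\prod_kT_k$ such frequencies per cell. If $\Pi$ lowers the dimension, enlarge the space within $\mathcal P$ to restore it. The boundary cells contribute $\widetilde O(\sigma^{1-d})$ dimensions, so $\dim V^+\sim D$. Put $t:=t_{V^+}$.

Let $c\in S^+$, and let $E$ be a cell not touching $\partial S$. If $c$ is farther than $\sigma\ell$ from $E$, then $\varphi_c$ is negligible on $E$. Otherwise, $\varphi_c$ differs negligibly on $E$ from its periodization. The Fourier coefficients of the periodization have modulus $\sigma^{-d}e^{-|\xi|^2/2}/\prod_k(T_k+3\ell)$. Those beyond the cutoff sum to $\widetilde O(\sigma^{-d}N^{-1/2}\theta)$.

Up to a negligible function, therefore, $\varphi_c=v+r$ with $v\in V^+$ and $r\in\mathcal P$. Here $r$ is supported on $O(1)$ cells, $\|r\|_S=\widetilde O(\sigma^{-d}N^{-1/2}\theta)$, and $r=0$ if $c\notin S$. By (11) and (17),

$$|\Delta(r)|+|Q(tr)|=\widetilde O(\theta/N)=o(D/n).$$

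Moreover, $Q\varphi_c\gtrsim1$ for $c\in S$, and $Q\varphi_c\ge n^{-3d}$ for $c\in S^+$. Integrating over $c$ gives

$$|\Delta(g_m)-Q(tg_m)|\le o(D/n)\,Qg_m\qquad\text{for all }m\ge0\text{ on }S^+.\tag{18}$$

Applying (18) to $g_0$, and using (9) and (17), we also get

$$Pt=\Delta(g_0)-Q[t(g_0-w)]+o(D/n)=o(\rho).\tag{19}$$

**Step 6: Frequencies below the cutoff can be fitted.** In each cell $E$, take concentric boxes $E'\supset E''$ with sides $\sigma(T_k-2\ell)$ and $\sigma(T_k-4\ell)$. Let $f$ range over the real trigonometric polynomials with period box $E''$ and frequencies $\xi/\sigma$ satisfying $|\xi|^2\le L-2\sqrt L$. Put $v_f:=1_E\Pi g_{f1_{E'}}$, where the mixing density is now signed.

Up to a negligible multiple of $\|f\|_\infty$, the function $v_f$ equals $g_{f1_{E'}}$ on $S$ and equals $\varphi_0*f$ on $E''$. Convolution multiplies each Fourier coefficient by at least $N^{-1/2}/\theta$. There are $\widetilde O(1)$ coefficients, so Parseval's identity gives

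$$\|f\|_\infty\le\widetilde O(\theta N^{1/2})\|v_f\|_E.$$

In particular $f\mapsto v_f$ is injective, and these functions span a space $V^-$ with $\dim V^-\sim D$. Put $t^-:=t_{V^-}$. By (17), $wt^-$ differs negligibly from $g_{m_1}$ for a signed density $m_1$ on $S$ with $\|m_1\|_S=\widetilde O(\theta)$.

We now move $m_0+m_1$ onto the samples. By (12), there is a unique $q\in\mathcal P$ with

$$P_n(qf)=\int fm_1-(P_n-P)(fm_0/p)\qquad(f\in\mathcal P).$$

Taking $f=q1_E$ and using (10)–(12) shows that $\|q\|_S=\widetilde O(\theta)$. So the weights $\alpha_i:=(m_0/p+q)(z_i)/n$ are positive. They satisfy $\sum_i\alpha_if(z_i)=\int f\,(m_0+m_1)$ for all $f\in\mathcal P$.

For each $z$, the function $c\mapsto\varphi_c(z)$ is negligibly far from $\mathcal P$. Hence $g_1:=\sum_i\alpha_i\varphi_{z_i}$ differs negligibly from $g_0+wt^-$. It follows that

$$\Delta(g_1)=\Delta(g_0)+P(t^-)^2+o(\rho)=D/n+o(\rho).$$

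Since $\psi''$ is bounded on the relevant range,

$$R(g_1)=R(g_0)+P\psi(1+t^-)+O(\|t^-\|_S\|g_0-w\|_1)+o(\rho).$$

By (6), (9), (14) and (17),

$$J(\widehat w)\ge J(g_1)\ge\frac D{2n}-(\kappa+\eta)B\sigma-o(\rho).\tag{20}$$

**Step 7: The fit is bounded above and below.** Write $\widehat w=g_{\widehat m}$. Optimality gives $P_n(\varphi_c/\widehat w)\le Q_n\varphi_c$ at every sample point $c$, with equality at the atoms of $\widehat m$.

Subdivide the cells into boxes $F$ with sides in $[\sigma,2\sigma]$. Each has $P_n(F)\asymp Q_n(F)\asymp\sigma^d$. Hence $P_n\varphi_c\asymp Q_n\varphi_c\asymp1$ for $c\in S$. Taking $c$ to be a sample point in $F$ gives

$$P_n(1_F/\widehat w)\lesssim\sigma^d.\tag{21}$$

Let $\Gamma:=\max_F\widehat m(F)/\sigma^d$, and let $c$ be an atom in a maximizing box. Within distance $r\sigma$ of $c$ we have $\widehat w\ge\Gamma/C_r$, where $C_r$ depends only on $r$ and $d$. By (21), the points beyond that distance contribute to $P_n(\varphi_c/\widehat w)$ an amount that tends to zero as $r\to\infty$, uniformly in $n$. Since $P_n(\varphi_c/\widehat w)=Q_n\varphi_c\gtrsim1$, a large fixed $r$ gives $\Gamma\lesssim1$. Thus $\widehat w\lesssim1$.

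By (21), every $F$ also contains a point where $\widehat w\gtrsim1$. Since $\Gamma\lesssim1$, at least half of this value comes from atoms within a fixed multiple of $\sigma$. Their mass is at least of order $\sigma^d$, so $\widehat w\gtrsim1$ throughout $F$.

**Step 8: Matching the bounds.** Put $u:=\widehat w/w-1$. By Step 7, $u$ is bounded and $Pu^2\asymp R(\widehat w)$. Equations (14), (18) and (19) give

$$J(\widehat w)=P(tu)-(1+o(1))R(\widehat w)+o(\rho).$$

We have $|P(tu)|\lesssim\sqrt{\rho R(\widehat w)}$, so (20) forces $R(\widehat w)=O(\rho)$. Consequently

$$J(\widehat w)=P(tu)-R(\widehat w)+o(\rho).\tag{22}$$

The set $S_0$ has volume $\widetilde O(\sigma)$, so $P[1_{S_0}(|tu|+t^2)]=o(\sigma)$. On $S\setminus S_0$ use the identity

$$tu-\psi(1+u)=\psi(1-t)-\psi\big((1+u)(1-t)\big),$$

and on $S_0$ use (8). With $\mathcal E:=P[1_{S\setminus S_0}\psi((1+u)(1-t))]\ge0$, this gives

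$$J(\widehat w)\le\frac D{2n}-\kappa B\sigma-\mathcal E+o(\rho).$$

As $\eta$ is arbitrary, comparison with (20) proves (4) and shows that $\mathcal E=o_*(\rho)$.

Now $\mathcal E\gtrsim P[1_{S\setminus S_0}(u-t-ut)^2]$ and $P(ut)^2=o(\rho)$. Hence $P(tu)=Pt^2+o_*(\rho)=D/n+o_*(\rho)$. Substituting this and (4) into (22) proves (5).

Finally,

$$Q\widehat w-1=(Q-Q_n)g_0+(Q-Q_n)(\widehat w-g_0).$$

The first term is $o(\sigma)$ by Step 4. The function $\widehat w-g_0$ is negligibly far from $\mathcal P$ and has $L^2$ norm $O(\sqrt\rho)$. So the second term is $o(\rho)$ by (16). ■

### Proof of Theorem 2

We may decrease $\epsilon$, so assume $\epsilon<1/(2d+2)$. Subtract from each fold's score its mean of $\log w$, which does not depend on $\sigma$. Let $g$ denote the fit without that fold, and put $n':=n(K-1)/K$.

**Step 1: Widths $\sigma\le n^{-\epsilon}$.** Apply Theorem 1, with $\epsilon/2$, to the training sample. Given that sample, the score has mean $-R(g)+Qg-1$ and variance $O(R(g)/n)$. By Chebyshev's inequality and a union bound, all these scores are simultaneously $-(1+o_p(1))r(\sigma)$, where

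$$r(\sigma):=\frac{v_d|S|(\log(n'\sigma^d))^{d/2}}{2n'\sigma^d}+\kappa B\sigma.$$

Locally uniformly in $\lambda>0$,

$$\frac{r(\lambda\sigma_*)}{\kappa B\sigma_*}\to\frac{\lambda^{-d}}d+\lambda,$$

and the limit has its unique minimum at $\lambda=1$. On the range considered, the first term of $r$ decreases in $\sigma$ and the second increases. So the best of these candidates is $(1+o_p(1))\sigma_*$, and its score is $-O_p(\sigma_*)$.

**Step 2: Widths $\sigma>n^{-\epsilon}$.** Put $s:=\min(\sigma,1)$. We first show that

$$h^2(g_m)\gtrsim s\qquad\text{for all }\sigma>0\text{ and all finite }m\ge0\text{ on }S.\tag{23}$$

For small $\sigma$, repeat the proofs of $\kappa_A\uparrow\kappa>0$ and of (8) with $(\sqrt u-1)^2$ in place of $\psi(u)$. This function has all the properties used there.

Suppose that (23) fails along widths tending to a limit in $(0,\infty]$. Write the mixtures in terms of the kernels $k_c(z):=e^{-|z-c|^2/2\sigma^2}$. Their mixing measures have bounded mass, so a subsequence converges weakly, and the limiting mixture equals $w$ on $S$. If the limiting width is infinite, then $w$ is constant, which contradicts dependence. If it is finite, integrate the limiting mixture against $p_{\rm y}$. The result is an analytic function of $x$ that equals 1 on $S_{\rm x}$ and vanishes at infinity, which is impossible. This proves (23).

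Hoeffding's inequality on an $n^{-2}$-net of $S$ gives $\sup_{c\in S}|(Q_n-Q)k_c|=\widetilde O(n^{-1/2})$ for each training sample. Since $Qk_c\gtrsim s^d$, it follows that $Qg=1+o(s)$.

Apply Markov's inequality to the product of $\sqrt{g/w}$ over the held-out fold. With probability at least $1-1/n$, the score is at most

$$2\log Q\sqrt{gw}+O(\ell/n)\le Qg-1-h^2(g)+O(\ell/n).$$

By (23), this lies below a negative constant times $n^{-\epsilon}$. Since $\sigma_*=o(n^{-\epsilon})$, with probability tending to one no such width is selected.

**Step 3: The final fit.** We have shown that $\widehat\sigma/\sigma_*\to1$. By a union bound, Theorem 1 holds on the whole sample simultaneously for all candidates in (3). At $\widehat\sigma$,

$$\frac D{2n}=(1+o_p(1))\frac{K-1}{Kd}\,\kappa B\sigma_*.$$

Since $d\ge2$, we also have $P_n\log w-I=o_p(\sigma_*)$. Equations (4) and (5) complete the proof. ■

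### Proof of Theorem 3

**Step 1: A non-negative approximation.** Put $\Omega:=\sqrt{\epsilon L/d}\,/\sigma\asymp D^{1/d}$. Convolve the extension of $w$ with a real Schwartz kernel at scale $1/\Omega$, whose Fourier transform equals 1 near the origin and is supported in $[-\Omega,\Omega]^d$. The result $w_\Omega$ satisfies $\|w_\Omega-w\|_\infty\lesssim\Omega^{-\beta}$ and $\|\nabla w_\Omega\|_\infty\lesssim1$. Define

$$m:=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}2\nabla^2\Big)^jw_\Omega,$$

so that $\varphi_0*m=w_\Omega$. By Bernstein's inequality for band-limited functions, each partial derivative after the first costs at most a factor $\Omega$. Hence

$$\|m-w_\Omega\|_\infty\lesssim\Omega^{-1}e^{d\sigma^2\Omega^2/2}\lesssim\sigma n^{\epsilon/2}\to0.$$

So $m$ is positive and bounded. Restricting it to $S^+$ changes $g_m$ on $S$ by $O(n^{-2})$. We obtain $g_2$ in the enlarged cone with

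$$\|g_2-w\|_S\lesssim a:=\Omega^{-\beta}+n^{-1}.$$

In particular, $w$ is within $O(a)$ of $\mathcal P$. Put $\rho':=D/n+D^{-2\beta/d}$. By (6) and (15), $J(\widetilde w)\ge J(g_2)\ge-O_p(\rho')$.

**Step 2: The upper bound.** Inequality (10) implies $|E|\,\|f\|_E\le\widetilde O(1)\int_E|f|$ for $f\in\mathcal P$. Together with (11), this gives $Q_n\varphi_c=(1+o(1))Q\varphi_c$ uniformly on $S^+$. Thus $Q\widetilde w=1+o(1)$. The mixing measure of $\widetilde w$ then has mass $O(n^{3d})$, so $\widetilde w$ is negligibly far from $\mathcal P$.

Put $u:=\widetilde w/w-1$, and take $H$ with $u_0=1/2$. Since $\psi(1+u)\ge H(u)$, inequality (13) with a small fixed $\tau$ gives

$$P_n\psi(1+u)\ge\tfrac12PH(u)-O(a^2).$$

By (18), $\Delta(\widetilde w)=Pt+P(tu)+o(D/n)$. The identity in (19), with $g_2$ in place of $g_0$, gives

$$|Pt|\le|\Delta(g_2)|+O\big(a\sqrt{D/n}\big)+o(D/n)=O_p(\rho').$$

Since $\|t\|_S\to0$, we have $|tu|\le\frac14H(u)+O(t^2)$. Therefore

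$$-O_p(\rho')\le J(\widetilde w)\le O_p(\rho')-\tfrac14PH(u).$$

This bounds both $|J(\widetilde w)|=|\widetilde I-P_n\log w|$ and $h^2(\widetilde w)\lesssim PH(u)$ by $O_p(\rho')$.

For the stated width, $\rho'\asymp n^{-2\beta/(2\beta+d)}$, which is $o(n^{-1/2})$ when $\beta>d/2$. The central limit theorem for $P_n\log w$ gives the last claim. ■
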